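# A polylogarithmic barrier for energy distance-based subsampling under the randomized exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** Energy distance-based subsampling replaces $N$ observations by the $n$ of them whose empirical distribution is closest to that of the full data. Exact minimization is NP-hard, but this leaves open whether a nearly optimal subsample can be found efficiently. We prove that it cannot, in the worst case over datasets of unrestricted dimension, if the randomized exponential time hypothesis holds. For every $\alpha<1/12$, no polynomial-time algorithm is guaranteed to come within a factor $(\log N)^\alpha$ of the minimum energy distance, even for binary data. The bound persists if the algorithm may choose any equally weighted subsample of size at most $n\log N$ and is judged by the product of size and energy distance. Conversely, a randomized exchange algorithm attains the factor $O(\log^{3/2}N)$ in every dimension with polynomially many arithmetic operations. Under the hypothesis, the best efficiently attainable factor therefore lies between two fixed powers of $\log N$.

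**Keywords** Bayesian inference, energy distance, exponential time hypothesis, hardness of approximation, subsampling

**MSC(2020)** 62D05, 62F15, 68Q17, 68W25

## 1 Introduction

A Markov chain Monte Carlo (MCMC) algorithm becomes much cheaper if its likelihood is evaluated on a fixed subsample. Wang, Sun and Liu [24] proposed to choose that subsample by minimizing its energy distance to the full data. The same optimization problem underlies the data splitting methods SPlit [12] and Twinning [23]. All three papers solve it heuristically. Wang et al. close by asking for techniques that remain effective as the size and the dimension of the data grow.

Vakayil and Joseph [23] showed that the exact minimum is NP-hard to find. For statistical purposes, however, a subsample within a constant factor of the minimum would usually do. The relevant question is whether an efficient algorithm can guarantee this in every dimension.

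We show that it cannot, assuming the randomized exponential time hypothesis (rETH). Our main result, Theorem 3.1, has three consequences for worst-case data of unrestricted dimension.

(i) No polynomial-time algorithm attains the factor $(\log N)^\alpha$ for any $\alpha<1/12$.

(ii) No constant factor is attainable even in time $N^{(\log N)^\beta}$ with $\beta<1/2$.

(iii) A polynomial-time algorithm cannot always match the best subsample of size $n$ by using up to $n(\log N)^\alpha$ equally weighted points, where $\alpha<1/12$.

As a complement, we prove an upper bound of $O(\log^{3/2}N)$. Only the exponent of the logarithm is left undetermined.

The lower bound rests on the following observation. For categorical data, the energy distance is a weighted sum of the squared errors in all marginal contingency tables. The tables of order at least $k$ carry a total weight of about $k^{-1/2}$. From a Boolean formula we construct data for which a good subsample must add and remove many points relative to an obvious baseline. A satisfying assignment lets these changes nearly cancel in all tables up to order $K$. If the formula is far from satisfiable, useful cancellation stops at order about $\sqrt K\log K$. The two costs differ by a factor of about $K^{1/4}$.

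Section 2 defines the problem and reviews earlier work. Section 3 states the results and describes the constructions. Section 4 discusses their scope. Appendix A contains the proofs.

## 2 Background and related work

### 2.1 The subsampling problem

Let $x_1,\dots,x_N\in\mathbb R^p$, with ties allowed. Logarithms are natural, $[N]=\{1,\dots,N\}$, and $v(A)=\sum_{i\in A}v_i$. For $v\in\mathbb R^N$ with zero sum, put

$$\|v\|_E^2=-\sum_{i,j}v_iv_j\|x_i-x_j\|_2,\qquad G_\tau(v)=\sum_{i,j}v_iv_je^{-\tau\|x_i-x_j\|_2^2}\ge0 .$$

The identity $\int_0^\infty(1-e^{-\tau s})\tau^{-3/2}d\tau=2\sqrt{\pi s}$ gives

$$2\sqrt\pi\,\|v\|_E^2=\int_0^\infty G_\tau(v)\,\tau^{-3/2}\,d\tau. \tag{2.1}$$

Let $S$ be a nonempty multiset of indices in which $i$ occurs $z_i$ times. Its energy distance [21] to the full data is

$$ED(S)=|S|^{-2}\,\big\|z-(|S|/N)\mathbf 1\big\|_E^2 .$$

Problem (3.2) of [24] asks for a subset attaining

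$$\mathrm{OPT}_n=\min\{ED(S):S\subseteq[N],\ |S|=n\}.$$

The sampler of [24] then targets the density

$$\pi_S(\theta)\propto p(\theta)\prod_{i\in S}f(x_i|\theta)^{N/|S|}$$

in place of the full posterior $\pi$. The next elementary fact identifies $ED(S)$ with a worst-case posterior error.

Let $\mathcal M$ be the class of models and priors on any $\mathbb R^d$, with log-likelihoods continuously differentiable in $\theta$, that satisfy two conditions:

- the function $-\log\pi(\theta)-N\|\theta\|_2^2/2$ is convex;
- $\|\sum_iv_i\nabla_\theta\log f(x_i|\theta)\|_2\le\|v\|_E$ for every $\theta$ and every $v$ with zero sum.

**Proposition 2.1.** *For every $S$, we have $\sup_{\mathcal M}\mathrm{KL}(\pi_S\|\pi)=N\cdot ED(S)/2$.*

### 2.2 Earlier results

**Error bounds.** Mak and Joseph [17] introduced support points, which minimize the energy distance without the restriction to data points. Colasanto et al. [6] found sharp rates for this minimum when the target is Ahlfors regular. Greedy selection [22] and kernel thinning [9] have error bounds that decay with $n$. These results do not bound the ratio of the attained error to the optimum of a given dataset.

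**Hardness.** Exact minimization is NP-hard by [23, Proposition 2]. Kirk [15] proved NP-hardness over the class of positive definite kernels, a question raised in [5]. Joshi et al. [13] gave a kernel for which it is NP-hard to decide whether the optimum is zero. That approach is unavailable for the energy distance, where a zero optimum is recognized by counting ties. To our knowledge, no earlier result excludes a constant-factor approximation of $\mathrm{OPT}_n$.

**Sources of the methods.** Grouping clauses into large random blocks goes back to birthday repetition [1]. Lemma A.2 is a simplified variant of the agreement argument of Dinur and Manurangsi [8], proved here by dependent random choice [10]. The conditioning step in Proposition 3.4 is a form of correlation rounding [19]. Signs are chosen by the Gram–Schmidt walk [3]. The new steps are the decoding statement of Proposition 3.4 and its conversion into a gap in energy distance.

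The upper bound combines three standard tools: random hierarchical partitions [4], correlated sampling [16], and local search on a modified objective [14].

## 3 Main results

### 3.1 The lower bound

We use the following standard hypothesis. By the sparsification lemma [11], it is equivalent to the version that counts variables.

**(rETH)** There is $\delta>0$ such that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\delta m})$.

**Theorem 3.1.** *Assume rETH, and let $\alpha,\beta\ge0$ satisfy $6\alpha+\beta<1/2$. No randomized algorithm with running time $N^{O((\log N)^\beta)}$ has the following property for all large $N$. Given $x_1,\dots,x_N\in\{0,1\}^p$ with $p\le N$ and an integer $n\in[N]$, it returns, with probability at least $2/3$, a multiset $S$ such that*

$$1\le|S|\le n\log N\qquad\text{and}\qquad|S|\cdot ED(S)\le(\log N)^\alpha\,n\,\mathrm{OPT}_n .$$

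Taking $|S|=n$ gives statements (i) and (ii) of the introduction. Taking $|S|\le n(\log N)^\alpha$ and $ED(S)\le\mathrm{OPT}_n$ gives (iii).

One MCMC iteration costs $|S|$ likelihood evaluations, so $|S|\cdot ED(S)$ is a product of cost and error. Proposition 2.1 immediately gives the following.

**Corollary 3.2.** *Theorem 3.1, with the same assumptions, remains true when $ED(S)$ is replaced by $\sup_{\mathcal M}\mathrm{KL}(\pi_S\|\pi)$, both in the conclusion and in the definition of $\mathrm{OPT}_n$.*

### 3.2 Construction of the hard datasets

We start from Dinur's PCP theorem [7], in the bounded-occurrence form used in [18]. There are constants $D$ and $\varepsilon_0>0$ and a polynomial-time map from 3-CNF formulas with $m_0$ clauses to 3-CNF formulas with $m\le m_0(\log m_0)^{O(1)}$ clauses, with three properties:

- each variable of the image occurs in at least one and at most $D$ clauses;
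- satisfiable formulas have satisfiable images;
- unsatisfiable formulas have *far* images, meaning that every assignment violates at least $\varepsilon_0m$ clauses.

Below, $c,C>0$ denote constants that depend at most on $D$ and $\varepsilon_0$, and $m$ is larger than such a constant.

**Algorithm 1: From a formula to a dataset**

*Input:* a formula as above and an integer $K\ge2$. Set

$$\rho=m^{-1/3}\log m,\qquad B=m^8,\qquad M=m^{10K},\qquad \ell=500K,$$

$$\kappa=M^{-4},\qquad P=M^4,\qquad R=M^5,\qquad L=PR.$$

1. **Blocks.** For each $b\in[B]$, form a set $S_b$ by keeping each clause independently with probability $\rho$. Abort if some $|S_b|>2\rho m$. Let $V_b$ be the set of variables occurring in $S_b$. A *view* is a block $b$ together with an assignment to $V_b$ that satisfies $S_b$. Two views are *compatible* if they agree on their common variables.

2. **Addresses.** For each *address* $s\in[M]$, draw $h_1(s),\dots,h_\ell(s)$ independently and uniformly from $[B]$.

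3. **Signs.** Choose $\chi:[M]\to\{-1,1\}$ as in Lemma A.4. Let $M_+$ and $M_-$ count the addresses of each sign.

4. **Words.** A *word* $w$ is an address $s$ together with an assignment to $\bigcup_iV_{h_i(s)}$ that satisfies $\bigcup_iS_{h_i(s)}$. Its sign is $\chi(w)=\chi(s)$. Its $i$-th view $w_i$ is its restriction to the block $h_i(s)$. If some address has no word, report that the formula is unsatisfiable. Otherwise let $\Omega=\Omega_+\cup\Omega_-$ be the set of all words, divided by sign.

5. **Sites.** A *site* is a pair $(a,w)\in[L]\times\Omega$, and $a$ is called its *replica*. A site has $\ell+2$ categorical attributes: the replica attribute $a$, the view attributes $(a,w_i)$ for $i\in[\ell]$, and the sign attribute $\chi(w)$. Place the sites in Euclidean space with squared distances
$$\mathbf 1\{a\ne a'\}+\frac1\ell\sum_{i=1}^\ell\mathbf 1\{(a,w_i)\ne(a',w_i')\}+\kappa\,\mathbf 1\{\chi(w)\ne\chi(w')\}. \tag{3.1}$$

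6. **Data.** Fix words $w^+\in\Omega_+$ and $w^-\in\Omega_-$, aborting if this is impossible. Put $u=M_+\mathbf 1_{\{w^+\}}-M_-\mathbf 1_{\{w^-\}}$. Place $R+u(w)$ observations at each site $(a,w)$, and set
$$n=N/R=L|\Omega|+P(M_+-M_-).$$

To realize Step 5, repeat the replica attribute $\ell M^4$ times, each view attribute $M^4$ times and the sign attribute $\ell$ times. Then code all attributes by indicator variables. This gives binary vectors whose squared distances are $2\ell M^4$ times (3.1), in dimension $p\le3\ell M^4L|\Omega|\le N$. A common scale does not affect approximation factors, so we measure distances by (3.1).

The next theorem does not assume rETH.

**Theorem 3.3.** *Algorithm 1 runs in time $\exp(CKm^{2/3}\log m)$, and $N$ obeys the same bound. With probability at least $0.9$, it either correctly reports unsatisfiability or returns a dataset with the following properties, where $\Lambda=PM/n$.*

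(i) *If the formula is satisfiable, then $n\,\mathrm{OPT}_n\le C\Lambda K^{-1/2}$.*

(ii) *If the formula is far, then every multiset $S$ with $1\le|S|\le Mn$ satisfies*
$$|S|\cdot ED(S)\ge c\Lambda K^{-1/4}(\log K)^{-1/2}.$$

The main step concerns how quickly a word reveals its address. An *observation* of $w$ is a pair $(i,w_i)$ with $i$ uniform on $[\ell]$. If all words in a family come from one satisfying assignment, a view reveals only its block, so identifying the address takes on the order of $K$ observations. For a far formula, far fewer observations suffice in every family of comparable logarithmic size.

**Proposition 3.4.** *Suppose that the formula is far and that the conclusions of Lemma A.1 hold. Put $k_1=\lceil100\sqrt K\rceil\lceil8\log(2\ell)\rceil$. For every $W\subseteq\Omega$ with $|W|\le M^5$, there is a randomized decoder with the following property. For every $w\in W$, it recovers the address of $w$ from $k_1$ independent observations with probability at least $1-1/(2\ell)$.*

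The decoder is used only in the analysis and need not be efficient.

### 3.3 A complementary upper bound

We first define a random partition of $[N]$ at scale $r$. Let $\varphi_r$ be the density of $N(0,r^2I_p)$, and put

$$H_i=\{(y,t):0<t<\varphi_r(y-x_i)\}.$$

Draw independent uniform points from $\bigcup_iH_i$. Assign each $i$ to the first point that falls in $H_i$, and let indices assigned to the same point form a cell.

Let $\Delta$ be the ratio of the largest to the smallest positive distance between data points. We exclude the trivial case in which all points coincide.

**Algorithm 2: Exchange with a hierarchical penalty**

1. Put $\Gamma=\sqrt{8\log(20N^2)}$. Let $j_0$ be the largest integer such that $2^{j_0+1}\Gamma$ is less than every positive distance. Let $J$ be the smallest integer such that $2^{J+1}\Gamma$ is at least the diameter.

2. Draw $U$ uniformly from $[0,1)$, and then draw independent partitions at the scales $2^{j+U}$ for $j_0\le j<J$. Let $\mathcal P_j$ be the common refinement of those with index at least $j$, and let $\mathcal P_J=\{[N]\}$.

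3. With $t=(n/N)\mathbf 1$, define
$$T(v)=4\Gamma\sum_{j_0\le j<J}2^j\sum_{A\in\mathcal P_j}v(A)^2,\qquad\Psi(z)=\|z-t\|_E^2+4T(z-t).$$

4. Start from the indicator $z$ of any subset of size $n$. For $\lceil Cn\log(N\Delta)\rceil$ steps, exchange the selected and unselected pair that decreases $\Psi$ most. Stop earlier if no exchange decreases it.

**Theorem 3.5.** *For every dataset in any dimension, Algorithm 2 returns a subset $S$ of size $n$ such that, with probability at least $2/3$,*
$$ED(S)\le C(\log N)^{3/2}\,\mathrm{OPT}_n,$$
*where $C$ is absolute. Its expected number of real arithmetic operations and random draws is polynomial in $N$, $p$ and $\log\Delta$.*

## 4 Discussion

Under rETH, no refinement of the heuristics in [12, 23, 24] can guarantee a constant factor in polynomial time and in every dimension. Polylogarithmic factors are attainable, and the critical exponent lies between $1/12$ and $3/2$. We have not determined it.

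The lower bound is an asymptotic worst-case statement, so we report no numerical experiments. It uses a dimension that grows with $N$, and it says nothing about a fixed dimension or about samples from a fixed smooth density. It also concerns equally weighted data points, as in [24]. It does not cover arbitrary weights or support points placed outside the data.

## Appendix A

### A.1 Properties of the random blocks and addresses

Put $Q_1=\log(6/\varepsilon_0)$ and $\zeta=\varepsilon_0/(3D(Q_1+1)^2)$. Choose $Q_2$ such that $3D^2e^{-Q_2}\le\zeta/(4D+2)$. Set $r_1=\lceil Q_1/\rho\rceil$ and $r_2=\lceil Q_2/\rho\rceil$.

**Lemma A.1.** *With probability $1-o(1)$ as $m\to\infty$, uniformly in $K$, the following hold.*

(a) *Every block has at most $2\rho m$ clauses.*

(b) *Any $r_1$ distinct blocks together miss at most $\varepsilon_0m/3$ clauses.*

(c) *For distinct blocks $b,b',b_1,\dots,b_{r_2}$, we have $|(V_b\cap V_{b'})\setminus\bigcup_jV_{b_j}|\le\zeta\rho^2m$.*

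(d) *Every $A\subseteq[M]$ with $|A|\le m^4$ satisfies $\sum_{i=1}^\ell|h_i(A)|\ge0.99\,\ell|A|$.*

*Proof.* A sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. A union bound now gives (a) and (b), since $B^{r_1}=\exp(O(m^{1/3}))$.

For (c), divide the at most $3m$ variables into $2D+1$ classes so that no two variables in a class share a clause. Within a class, the events that the variables belong to the set in (c) are independent. Each has probability at most $D^2\rho^2e^{-Q_2}$. Apply the tail bound to each class with $\mu=\zeta\rho^2m/(4D+2)$. A fixed choice of blocks then fails with probability at most $C\exp(-cm^{1/3}\log^2m)$. There are at most $B^{r_2+2}=\exp(O(m^{1/3}))$ choices.

For (d), fix $A$ of size $k\le m^4$ and expose the $\ell k$ values $h_i(s)$ one at a time. Each repeats an earlier value of the same $h_i$ with conditional probability at most $m^{-4}$. A violation requires at least $5Kk$ repeats, so its probability is at most $2^{500Kk}m^{-20Kk}$. There are at most $m^{10Kk}$ sets of size $k$, and summing over $k$ gives $o(1)$. □

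### A.2 Decoding the address

In this subsection the formula is far and (a)–(d) hold.

**Lemma A.2.** *Let $\mu$ be a measure on views, of total mass at most one, that gives each block mass at most $m^{-3}$. Then the compatible pairs have $\mu\otimes\mu$-measure at most $1/m$.*

*Proof.* Let $\mathcal N(y)$ be the set of views compatible with $y$. Call a pair $(y,y')$ *poor* if its views have the same block or if

$$\mu(\mathcal N(y)\cap\mathcal N(y'))\le(r_2+2)m^{-3}.$$

A pair that is not poor has common compatible views on $r_2$ distinct blocks other than its own two. By (c), its two assignments disagree on at most $\zeta\rho^2m$ variables.

Suppose the lemma is false. The Cauchy–Schwarz inequality gives $\int\mu(\mathcal N(y_0))^2\,d\mu(y_0)>m^{-2}$. On the other hand, pairs with the same block have total measure at most $m^{-3}$, so

$$\int(\mu\otimes\mu)\{\text{poor pairs in }\mathcal N(y_0)^2\}\,d\mu(y_0)=\iint_{\rm poor}\mu(\mathcal N(y)\cap\mathcal N(y'))\,d\mu\,d\mu\le(r_2+3)m^{-3}.$$

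Hence, for some $y_0$, two independent draws from $\mu$ conditioned on $\mathcal N(y_0)$ form a poor pair with probability at most $(r_2+3)/m$. Since $r_1^2(r_2+3)=O(m/\log^3m)<m$, a union bound shows that there are $r_1$ views with no poor pair among them.

These views have distinct blocks. The variables on which some two of them disagree occur in at most $Dr_1^2\zeta\rho^2m\le\varepsilon_0m/3$ clauses. Give each variable its value in any one of the views that contains it, and an arbitrary value if there is none. By (b), this assignment violates at most $2\varepsilon_0m/3$ clauses, a contradiction. □

Write $I(\cdot\,;\cdot)$ for mutual information and $H$ for entropy.

**Lemma A.3.** *Let $w$ be a random word with any law. Let $Z,Z'$ be two observations of $w$ with independent indices. Then the address of $w$ can be guessed from $Z$ with error probability at most*

$$0.04+\sqrt{\frac{I(Z;Z')+\log2}{\log m}}.$$

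*Proof.* Call an address *heavy* if its probability exceeds $m^{-4}$, and *light* otherwise. Call a block *popular* if it is the block of $Z$ with probability greater than $m^{-3}$. Let $q$ be the probability that the block of $Z$ is not popular.

*Step 1: bounding $q$.* Consider the event that the views of $Z$ and $Z'$ are compatible and that neither block is popular. Views of one word are always compatible, and $Z,Z'$ are i.i.d. given $w$. By Jensen's inequality, the event has probability at least $q^2$. Under the product of the marginal laws, its probability is at most $1/m$ by Lemma A.2. The data processing inequality gives

$$I(Z;Z')\ge q^2\log m-\log2.$$

*Step 2: light addresses.* There are fewer than $m^3$ popular blocks. Call $s$ *crowded* if $h_i(s)$ is popular for more than $0.02\ell$ indices $i$. A set $A$ of $100m^3$ crowded addresses would satisfy

$$\sum_i|h_i(A)|<\ell m^3+0.98\,\ell|A|=0.99\,\ell|A|,$$

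contrary to (d). So the light crowded addresses have total probability at most $100/m$. The probability that the address is light and the observed block is popular is therefore at most $100/m+0.02\le0.03$. Hence the address is light with probability at most $q+0.03$.

*Step 3: heavy addresses.* Order the addresses by decreasing probability. On observing index $i$ and block $b$, guess the first address $s$ with $h_i(s)=b$. Let $e(s)$ be the fraction of indices $i$ for which an earlier address has the same value of $h_i$ as $s$. This is the error probability given the address $s$.

There are fewer than $m^4$ heavy addresses. By (d), the sum of $e(s)$ over the first $k$ of them is at most $0.01k$. Summation by parts gives $\sum_{s\ \rm heavy}\Pr(s)e(s)\le0.01$.

The total error is at most $q+0.04$, and Step 1 completes the proof. □

*Proof of Proposition 3.4.* Let $w$ have any law on $W$, and let $Z_1,Z_2,\dots$ be observations of $w$ with independent indices. Put

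$$g_j=I(w;Z_{j+1}\mid Z_1,\dots,Z_j)=H(Z_{j+1}\mid Z_1,\dots,Z_j)-H(Z_1\mid w).$$

By exchangeability, $g_j-g_{j+1}=I(Z_{j+1};Z_{j+2}\mid Z_1,\dots,Z_j)$. With $k_0=\lceil100\sqrt K\rceil$, the chain rule gives

$$\sum_{j=0}^{k_0-1}(j+1)(g_j-g_{j+1})\le\sum_{j=0}^{k_0-1}g_j\le\log|W|\le50K\log m.$$

So some $j<k_0$ satisfies $g_j-g_{j+1}\le100K\log m/k_0^2\le0.01\log m$.

Apply Lemma A.3 to the conditional law of $w$ given $Z_1,\dots,Z_j$, and average using Jensen's inequality. The address can be guessed from $k_0$ observations with error probability at most

$$0.04+\sqrt{0.01+\log2/\log m}\le1/4.$$

This holds for every law on $W$, and there are finitely many deterministic decoders. By the minimax theorem, one randomized decoder has error at most $1/4$ for every $w\in W$. Run it independently on $\lceil8\log(2\ell)\rceil$ batches of observations and return the most frequent answer. Hoeffding's inequality bounds the error by $1/(2\ell)$. □

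### A.3 The energy distance of the constructed data

Reveal the attributes at independent random times. The replica attribute is revealed at an exponential time of rate $1$, and the sign attribute at an exponential time of rate $\kappa$. At each arrival of a unit-rate Poisson process, a view attribute with a uniformly random index is revealed. By (3.1), two sites at distance $r$ agree on all attributes revealed by time $\tau$ with probability $e^{-\tau r^2}$.

We use the following notation.

- $I_\tau\subseteq[\ell]$ is the set of view indices revealed by time $\tau$.
- $F_\tau$ is the event that the replica attribute or some view attribute has been revealed. Thus $\Pr(F_\tau)\le\min(1,2\tau)$.
- $\mathcal B_\tau$ is the partition of $\Omega$ by the views $w_i$, $i\in I_\tau$, and by the sign if it has been revealed.

For $v\in\mathbb R^\Omega$, define the positive semidefinite quadratic form

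$$\Phi(v)=\int_0^\infty\mathbb E\Big[\mathbf 1_{F_\tau}\sum_{A\in\mathcal B_\tau}v(A)^2\Big]\tau^{-3/2}\,d\tau .$$

Let $S$ be a multiset of size $\lambda n$ that takes $z_a(w)$ points from the site $(a,w)$. Put

$$\nu_a=z_a-\lambda(\mathbf 1+u/R),\qquad\mathcal E=2\sqrt\pi\,|S|^2ED(S).$$

On $F_\tau$, sites in different replicas are distinguished. Off $F_\tau$, only the sign can have been revealed. Since $\sum_a\nu_a(\Omega)=0$, formula (2.1) becomes

$$\mathcal E=\omega\sum_{\sigma\in\{+,-\}}\Big(\sum_{a=1}^L\nu_a(\Omega_\sigma)\Big)^2+\sum_{a=1}^L\Phi(\nu_a), \tag{A.1}$$

where $\omega=\int_0^\infty e^{-2\tau}(1-e^{-\kappa\tau})\tau^{-3/2}d\tau\ge c\kappa$.

We need four elementary bounds:

$$\Phi(v)\le C\|v\|_1^2,\qquad\Phi(v)\ge\frac c\ell\|v\|_2^2,\qquad\Phi(v)\ge c\,v(\Omega)^2,\qquad\Phi(v)\ge c\kappa\,v(\Omega_\pm)^2. \tag{A.2}$$

The first follows from the bound on $\Pr(F_\tau)$. For the second, when $\tau\ge\ell^2$ all views have been revealed with probability at least $1/2$. They determine the word, since distinct addresses have distinct sequences $(h_i(s))_i$ by Lemma A.1(d). For the last two, take $\tau\in[1,2]$. Use the event that only the replica attribute has been revealed, and the event that only the replica and sign attributes have been revealed, respectively.

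For $I\subseteq[\ell]$, group the addresses according to $h_I(s)=(h_i(s))_{i\in I}$. Let $Q_I(\chi)$ be the sum of $\chi(A)^2$ over the groups $A$.

**Lemma A.4.** *Signs can be generated in time polynomial in $M$ so that, with probability at least $0.95$, we have $M_\pm\ge M/3$ and*

$$\int_0^\infty\mathbb E\big[\mathbf 1_{F_\tau}Q_{I_\tau}(\chi)\big]\tau^{-3/2}\,d\tau\le CMK^{-1/2}. \tag{A.3}$$

*The expectation in (A.3) is over the revealing times only.*

*Proof.* We use the main theorem of [3]. Given vectors $\xi_1,\dots,\xi_M$ of Euclidean norm at most one, a polynomial-time randomized algorithm returns signs such that $Y=\sum_s\chi(s)\xi_s$ satisfies $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{20\|\theta\|_2^2}$ for all $\theta$. In particular, $\mathbb E\langle\theta,Y\rangle^2\le40\|\theta\|_2^2$.

Take orthonormal vectors $e_s$ for $s\in[M]$ and $e_{I,y}$ for $|I|\le K$ and $y\in[B]^I$. Put

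$$\xi_s=\frac1{\sqrt2}\Big(e_s+2^{-\ell/2}\sum_{|I|\le K}e_{I,h_I(s)}\Big).$$

Testing with $\theta=\sum_{s\in A}e_s$ gives $\mathbb E_\chi Q_I(\chi)\le80M$ for every $I$. Testing with $\theta=e_{I,y}$ gives

$$\mathbb E_\chi Q_I(\chi)\le80\cdot2^\ell B^K\le80m^{9K}\qquad\text{for }|I|\le K.$$

By Markov's inequality, $\Pr(|I_\tau|>K)\le\min(1,\tau/K)$. The mean over $\chi$ of the left side of (A.3) is therefore at most $Cm^{9K}+CMK^{-1/2}\le CMK^{-1/2}$. Another application of Markov's inequality gives (A.3) with probability at least $0.99$.

The case $I=\emptyset$ gives $\mathbb E(M_+-M_-)^2\le80M$, so $M_\pm\ge M/3$ with probability $1-o(1)$. □

The next lemma is where equal weights enter, through the integrality of $d$.

**Lemma A.5.** *Under the assumptions of Proposition 3.4, every $d\in\mathbb Z^\Omega$ and each $\sigma\in\{+,-\}$ satisfy*

$$\Phi(d)\ge c\,k_1^{-1/2}\,|d(\Omega_\sigma)|.$$

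*Proof.* Put $q=|d(\Omega_\sigma)|$. If $q\ge1/\kappa$, the last bound in (A.2) suffices. If $\|d\|_1\ge\ell q$, the second suffices, because $\|d\|_2^2\ge\|d\|_1$. We may therefore assume that

$$\|d\|_1<\ell q<\ell M^4\le M^5.$$

Apply Proposition 3.4 to the support of $d$. For $\mathbf i\in[\ell]^{k_1}$, let $f_{\mathbf i}(w)\in[0,1]$ be the probability that the decoder, given these indices and the corresponding views of $w$, returns an address of sign $\sigma$. For uniform $\mathbf i$,

$$\Big|\mathbb E_{\mathbf i}\sum_wd(w)f_{\mathbf i}(w)\Big|\ge q-\frac{\|d\|_1}{2\ell}\ge\frac q2 .$$

Now let $\mathbf i$ consist of the indices drawn at the first $k_1$ Poisson arrivals. For $\tau\ge2k_1$, these arrivals have occurred by time $\tau$ with probability at least $1/2$, independently of $\mathbf i$. On that event $F_\tau$ holds and $f_{\mathbf i}$ is constant on each class of $\mathcal B_\tau$. Since $d$ is integral,

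$$\sum_{A\in\mathcal B_\tau}d(A)^2\ge\sum_{A\in\mathcal B_\tau}|d(A)|\ge\Big|\sum_wd(w)f_{\mathbf i}(w)\Big|.$$

Hence $\Phi(d)\ge(q/4)\int_{2k_1}^\infty\tau^{-3/2}d\tau$, which proves the lemma. □

### A.4 Proofs of the lower bounds

*Proof of Theorem 3.3.* An address involves at most $6\rho m\ell$ variables, so $|\Omega|\le M2^{6\rho m\ell}$. This gives the bounds on time and size. A report of unsatisfiability is always correct. The conclusions of Lemmas A.1 and A.4 hold together with probability at least $0.9$, and we assume them from now on.

(i) Fix a satisfying assignment. Its restrictions give one word at each address. Let $d^\circ$ equal $\chi$ on these $M$ words and zero elsewhere. Set $z_a=\mathbf 1+d^\circ$ for $a\le P$, and $z_a=\mathbf 1$ otherwise. All these counts lie in $\{0,1,2\}$, so they define a subset of the data, and its size is $n$.

We have $\sum_a\nu_a(\Omega_\pm)=\pm(P-L/R)M_\pm=0$, so the first term of (A.1) vanishes.

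Among the $M$ chosen words, a view is determined by its block. Thus $\sum_{A\in\mathcal B_\tau}d^\circ(A)^2$ equals $Q_{I_\tau}(\chi)$ when the sign has not been revealed, and it is always at most $M^2$. By (A.3),

$$\Phi(d^\circ)\le CMK^{-1/2}+M^2\int_0^\infty\min(1,\kappa\tau)\tau^{-3/2}d\tau=CMK^{-1/2}+4.$$

Since $\|u\|_1=M$, the first bound in (A.2) gives $L\Phi(u/R)\le CLM^2/R^2=CM$. Therefore

$$\mathcal E\le2P\Phi(d^\circ)+2L\Phi(u/R)\le CPMK^{-1/2}.$$

Dividing by $2\sqrt\pi\,n$ proves (i).

(ii) Let $|S|=\lambda n$ with $0<\lambda\le M$. Since $k_1\le C\sqrt K\log K$, it suffices to show that

$$\mathcal E\ge c\lambda PMk_1^{-1/2}. \tag{A.4}$$

Suppose first that $\lambda<1/2$. At each selected site, $\nu_a(w)\ge z_a(w)-3/4\ge z_a(w)/4$. The second bound in (A.2) gives $\mathcal E\ge c\lambda n/\ell$. As $n\ge L$, this implies (A.4).

Now suppose that $\lambda\ge1/2$. Write $\lambda=k+\eta$ with $k$ an integer and $|\eta|\le1/2$. Then

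$$\nu_a=d_a-v,\qquad\text{where }d_a=z_a-k\mathbf 1\in\mathbb Z^\Omega\text{ and }v=\eta\mathbf 1+\lambda u/R.$$

Choose the sign $\sigma$ that maximizes $\delta=|v(\Omega_\sigma)|$. If $\eta\ge0$, then $v(\Omega_+)\ge\lambda M_+/R$. If $\eta<0$, then $v(\Omega_-)\le-\lambda M_-/R$. Together with the triangle inequality, this gives

$$\delta\ge\frac{\lambda M}{3R},\qquad\delta\le\|v\|_1\le|v(\Omega)|+\frac{2\lambda M}R\le8\delta,\qquad\|v\|_\infty\le\frac34. \tag{A.5}$$

In particular, $L\delta\ge\lambda PM/3\ge1/\kappa$. There are three cases.

*Case 1: $\delta>1/M$.* Since $\lambda M/R\le M^{-3}$, (A.5) gives $|v(\Omega)|\ge1/(2M)$. If $d_a=0$, the third bound in (A.2) gives $\Phi(\nu_a)\ge cM^{-2}$. If $d_a\ne0$, then $\|\nu_a\|_2\ge1/4$, and the second bound gives $\Phi(\nu_a)\ge c/\ell\ge cM^{-2}$. Hence $\mathcal E\ge cLM^{-2}=cPM^3$, which implies (A.4).

*Case 2: $|\sum_ad_a(\Omega_\sigma)|<L\delta/2$.* The first term of (A.1) is at least $c\kappa(L\delta)^2\ge cL\delta$, which implies (A.4).

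*Case 3: $\delta\le1/M$ and $|\sum_ad_a(\Omega_\sigma)|\ge L\delta/2$.* By Lemma A.5, (A.2) and (A.5),

$$cL\delta k_1^{-1/2}\le\sum_a\Phi(d_a)\le2\sum_a\Phi(\nu_a)+2L\Phi(v)\le2\mathcal E+CL\delta^2.$$

For large $m$, the last term is at most half of the left side, because $\delta\le1/M$. Hence $\mathcal E\ge cL\delta k_1^{-1/2}$, which again gives (A.4). □

*Proof of Theorem 3.1.* The condition $6\alpha+\beta<1/2$ allows us to choose a rational number $\gamma$ with

$$\frac{2}{3(1-4\alpha)}<\gamma<\frac1{1+\beta}.$$

Suppose that the algorithm exists. Given a formula with $m_0$ clauses, apply Dinur's reduction and then Algorithm 1 with $K=\lceil m^{\gamma-2/3}\rceil$. We have $\log N\le m^{\gamma+o(1)}\le M$.

The ratio of the bounds in Theorem 3.3(ii) and (i) is $m^{(\gamma-2/3)/4-o(1)}$. Since $(\gamma-2/3)/4>\alpha\gamma$, it exceeds $4(\log N)^\alpha$ for large $m$.

Run the algorithm on the dataset. Accept if its output has an admissible size and $|S|\cdot ED(S)$ is below half the bound in Theorem 3.3(ii). Polynomial precision suffices for this comparison. Reject otherwise, and also if Algorithm 1 produces no dataset.

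A satisfiable formula is accepted with probability at least $0.9\cdot2/3=0.6$. An unsatisfiable one is accepted with probability at most $0.1$. A constant number of repetitions therefore decides satisfiability with bounded error, in time

$$\exp\big(m^{\gamma(1+\beta)+o(1)}\big)=2^{o(m_0)}.$$

This contradicts rETH. □

### A.5 Proofs of Theorem 3.5 and Proposition 2.1

*Proof of Theorem 3.5.*

*Step 1: the partitions.* Each $H_i$ has volume one. To sample from their union, choose $i$ uniformly, draw a uniform point of $H_i$, and accept it with probability equal to the reciprocal of the number of sets containing it. A trial gives an accepted point in any specified $H_i$ with probability $1/N$. So $O(N\log N)$ trials suffice in expectation, and the bound on operations follows.

Let $\bar\Phi$ denote the standard normal tail function. If $\|x_i-x_k\|_2=ry$, then $i$ and $k$ share a cell at scale $r$ with probability

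$$\psi(y)=\frac{|H_i\cap H_k|}{|H_i\cup H_k|}=\frac{\bar\Phi(y/2)}{1-\bar\Phi(y/2)}.$$

This satisfies $1-\psi(y)\le y$ and $\psi(y)\le e^{-y^2/8}$.

For a fixed pair, sum the second bound over the levels $j$ at which $2^{j+1}\Gamma$ is less than the distance of the pair. The sum is at most $2e^{-\Gamma^2/8}$. Hence, with probability at least $0.95$, every cell of every $\mathcal P_j$ has diameter at most $2^{j+1}\Gamma$. Call this event $\mathcal G$. On $\mathcal G$, the highest level that separates $i$ from $k$ gives

$$\|e_i-e_k\|_E^2=2\|x_i-x_k\|_2\le T(e_i-e_k), \tag{A.6}$$

where $e_i$ is the $i$-th unit vector.

*Step 2: the penalty at an optimum.* Let $z^*$ be the indicator of an optimal subset. Put $v=z^*-t$ and $Y_j=\sum_{A\in\mathcal P_j}v(A)^2$.

Given $U$, two points at distance $2^{j+U}y$ share a cell of $\mathcal P_j$ with probability $\psi_j(y)=\prod_{i=0}^{J-1-j}\psi(2^{-i}y)$. Thus $1-\psi_j(y)\le2y$. As a collision probability, $\psi_j$ defines a positive definite radial function in every dimension. Schoenberg's theorem [20] then gives $\psi_j(y)=\mathbb Ee^{-\Theta y^2}$ for some random $\Theta\ge0$, which we take independent of $U$. Setting $y=\theta^{-1/2}$ shows that $\Pr(\Theta\ge\theta)\le4\theta^{-1/2}$.

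On $(0,\infty)$, the variable $4^{-j-U}\Theta$ has density

$$\frac{\Pr(4^j\tau\le\Theta<4^{j+1}\tau)}{\tau\log4}\le3\cdot2^{-j}\tau^{-3/2}.$$

Since $G_0(v)=0$, formula (2.1) gives

$$\mathbb EY_j=\mathbb E\,G_{4^{-j-U}\Theta}(v)\le11\cdot2^{-j}\|v\|_E^2. \tag{A.7}$$

If $\|v\|_E=0$, then $T(v)=0$ almost surely. Otherwise, note that $Y_j$ is either zero or between $N^{-2}$ and $N^2$, and divide the levels into three groups.

- The levels with $2^j\le N^{-2}\|v\|_E^2$ contribute at most $2\|v\|_E^2$ to $\sum_j2^jY_j$.
- By (A.7), with probability at least $0.9$, all levels with $2^j\ge220N^2\|v\|_E^2$ have $Y_j=0$.
- There are $O(\log N)$ other levels. By (A.7) and Markov's inequality, they contribute at most $C\log N\,\|v\|_E^2$ with probability at least $0.9$.

So, with probability at least $3/4$, the event $\mathcal G$ holds and

$$\Psi^*:=\Psi(z^*)\le C(\log N)^{3/2}\|v\|_E^2. \tag{A.8}$$

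*Step 3: progress of the exchanges.* Let $z$ be the current subset and put $d=z^*-z$. Match the positive entries of $d$ to its negative entries, working upward through the hierarchy and matching as many as possible inside each cell. This writes $d=\sum_ld_l$ as a sum of at most $n$ exchanges, each feasible at $z$.

Exactly $|d(A)|$ of the matched pairs have one end in the cell $A$ and one end outside it. Since $|d(A)|\le d(A)^2$, we get $\sum_lT(d_l)\le T(d)$. With $Q=\|\cdot\|_E^2+4T$, expansion of the squares and (A.6) give

$$\sum_l\big(\Psi(z+d_l)-\Psi(z)\big)=\Psi^*-\Psi(z)-Q(d)+\sum_lQ(d_l)\le\Psi^*-\Psi(z)+T(d).$$

Moreover, $T(d)\le2T(z-t)+2T(z^*-t)\le(\Psi(z)+\Psi^*)/2$. The sum is therefore at most $-(\Psi(z)-3\Psi^*)/2$. While $\Psi(z)-3\Psi^*$ is positive, the best exchange multiplies it by at most $1-1/(2n)$.

On $\mathcal G$, each cell of $\mathcal P_{j_0}$ consists of coinciding points. Every nonzero value of $\Psi$ thus lies between $2^{j_0}N^{-2}$ and $C\Gamma2^JN^2$. After $\lceil Cn\log(N\Delta)\rceil$ steps, $\Psi(z)-3\Psi^*$ is smaller than every nonzero value of $\Psi$. Hence

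$$n^2ED(S)\le\Psi(z)\le4\Psi^*,$$

also when $\Psi^*=0$. Now (A.8) completes the proof. □

*Proof of Proposition 2.1.* Put $v=z/|S|-\mathbf 1/N$, so that $ED(S)=\|v\|_E^2$. For a model in $\mathcal M$, the gradient of the log ratio of the unnormalized densities has norm at most $N\|v\|_E$. In particular, $\pi_S$ is proper. The Bakry–Émery inequality [2] for the $N$-strongly log-concave law $\pi$ gives

$$\mathrm{KL}(\pi_S\|\pi)\le\frac1{2N}\,\mathbb E_{\pi_S}\|\nabla\log(\pi_S/\pi)\|_2^2\le\frac N2\|v\|_E^2.$$

For the reverse inequality, assume that $\|v\|_E>0$, and put $g(x)=-\sum_iv_i\|x-x_i\|_2/\|v\|_E$. On a bounded box containing the data, take the exponential family $f(x|\theta)=e^{\theta g(x)-A(\theta)}$ with $\theta\in\mathbb R$. Take the prior proportional to $e^{NA(\theta)-N\theta^2/2}$, which is proper because $A$ grows at most linearly.

Both posteriors are normal with variance $1/N$. The Cauchy–Schwarz inequality for $\|\cdot\|_E$ shows that this model belongs to $\mathcal M$. The posterior means differ by $\sum_iv_ig(x_i)=\|v\|_E$, so the divergence equals $N\|v\|_E^2/2$. □
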